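# Clustering for Label Selection on Graphs: Near-Tight Approximability of Partitioning into k Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of dividing a graph on $n$ vertices into at most $k$ clusters so that the smallest internal edge expansion is as large as possible. Guillory and Bilmes showed that this quantity controls the error of labeling each cluster by majority vote, and asked for an algorithm that maximizes it. We give a randomized $O(\min(k,\sqrt n)\log^{3/2} n)$-approximation for all weighted graphs and show that it is nearly optimal. For $2\le k\le n/2$ and fixed $\epsilon>0$, the factor $(1-\epsilon)\min(k,n^{1/2-\epsilon})$ is NP-hard to achieve, even on unweighted graphs. Polynomial hardness persists with $n^{1-\delta}$ extra clusters for any fixed $\delta>0$, and it also holds for inner conductance. In contrast, the prediction guarantee of the best clustering can be nearly attained. For polynomially bounded weights, we find at most $k$ clusters whose worst case ratio of majority vote error to cut size is within $O(\log^{3/2}n\log\log n)$ of optimal.

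## 1 Introduction

Consider an undirected graph on a set $V$ of $n$ vertices, with a symmetric matrix $W$ of nonnegative rational weights and unknown labels $y\in\{0,1\}^n$. A learner requests one batch of labels and then outputs a prediction $\hat y$. A natural strategy is to cluster the graph, sample from each cluster, and give the whole cluster its estimated majority label.

Write $\Gamma(A,B)\triangleq\sum_{i\in A,j\in B}W_{i,j}$. For a set $S\subseteq V$ and a partition $P$ of $V$, define

$$\phi(S)\triangleq\min_{\emptyset\ne T\subsetneq S}\frac{\Gamma(T,S\setminus T)}{\min(|T|,|S\setminus T|)},\qquad \phi(P)\triangleq\min_{S\in P}\phi(S),$$

with $\phi(S)=\infty$ when $|S|=1$. Guillory and Bilmes [2009] proved that when the majority estimates are correct,

$$\|y-\hat y\|^2\le\frac1{2\phi(P)}\sum_{i,j}W_{i,j}|y_i-y_j|. \tag{1}$$

Every cluster needs at least one label, so the label budget limits the number of clusters. For $1\le k<n$, let $\phi_k^*$ be the maximum of $\phi(P)$ over partitions with at most $k$ clusters.

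Clustering gave the best results among the selection methods that Guillory and Bilmes tested. They used general purpose clustering algorithms, and left open the design of one that maximizes $\phi$. Since $\phi(P)$ can be estimated within $O(\sqrt{\log n})$ for a given $P$, one might expect a polylogarithmic approximation. We show that the right factor is essentially $\min(k,\sqrt n)$.

- **Algorithm.** A local search that splits and merges clusters achieves the factor $O(\min(k,\sqrt n)\log^{3/2}n)$ on every weighted graph, using at most $k$ clusters (Theorem 1).
- **Hardness.** Unless P = NP, no polynomial time algorithm achieves $(1-\epsilon)\min(k,n^{1/2-\epsilon})$ on unweighted graphs, where $2\le k\le n/2$ (Theorem 2). Under the exponential time hypothesis, the best factor in terms of $n$ is $\sqrt n$ up to logarithms. The same construction gives polynomial hardness for partitioning into $k$ clusters of high conductance.
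- **Prediction.** The hardness comes from requiring each cluster to expand using only its own edges, and prediction does not need this. For polynomially bounded weights, the best constant that can replace $\phi(P)$ in (1) can be maximized within a polylogarithmic factor (Theorem 3).

We also consider algorithms that may use $r$ extra clusters. On general graphs, $n^{1-\delta}$ extra clusters do not remove the polynomial loss, although our bounds do not determine the exact dependence on $r$. On planar graphs, $(1+\delta)k$ clusters suffice for a polylogarithmic factor.

## 2 Split and Merge Algorithm

We use a subroutine SparseCut$(S)$ that returns a cut of $S$ whose ratio is at most $\alpha\,\phi(S)$. In polynomial time one can take $\alpha=O(\log n)$ deterministically [Leighton and Rao, 1999], or $\alpha=O(\sqrt{\log n})$ with high probability [Arora et al., 2009]. Logarithms are base 2, and $\ell\triangleq\lceil\log n\rceil+2$. Let $\mathrm{cut}(P)$ be the total weight of edges joining different clusters of $P$, each counted once.

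```
SplitMerge(λ)
   P ← {V}
   loop
      if distinct A, B ∈ P satisfy Γ(A,B) ≥ λℓ·min(|A|,|B|)
         replace A and B by A ∪ B
      else if, for some S ∈ P with |S| ≥ 2, T = SparseCut(S)
              satisfies Γ(T,S\T) < λ·min(|T|,|S\T|)
         replace S by T and S\T
      else
         return P
```

Figure 1: Local search with target expansion $\lambda$. Merges take priority over splits.

Figure 1 gives the method. We first show that it stops quickly and never cuts much weight.

**Lemma 1.** *For any $\lambda>0$, SplitMerge$(\lambda)$ makes at most $2n\log n$ splits and merges. Every partition it visits satisfies $\mathrm{cut}(P)\le\lambda n\log n$, and its output satisfies $\phi(P)\ge\lambda/\alpha$.*

*Proof.* Let $H(P)=\sum_{S\in P}|S|\log(n/|S|)$, which lies in $[0,n\log n]$. Dividing a cluster into parts of sizes $a\le b$ increases $H$ by

$$h=a\log(1+b/a)+b\log(1+a/b).$$

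The first term lies in $[a,a\log n]$ and the second in $[a,a\log e]$. Hence $2a\le h\le\ell a$.

Consider the potential $\mathrm{cut}(P)-\lambda H(P)$, which starts at zero. A split lowers it by more than $2\lambda a-\lambda a\ge\lambda$. A merge changes it by at most $-\lambda\ell a+\lambda h\le0$. The potential is therefore never positive, which gives the bound on $\mathrm{cut}(P)$.

The potential is also at least $-\lambda n\log n$, so there are at most $n\log n$ splits. There are no more merges than splits. The last claim follows from the stopping rule. $\square$

It remains to control the number of clusters. We do this by comparing the current partition with an optimal one. If little weight is cut, then few vertices are separated from the largest piece of their optimal cluster. A surplus cluster consists entirely of such vertices, so it must be strongly attached to one of a small number of other clusters.

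**Lemma 2.** *Suppose $\phi_k^*>0$, and let $P$ be a partition with $k+q$ clusters, where $q\ge1$. Put $\sigma=2\,\mathrm{cut}(P)/\phi_k^*$. Then $q\le\sigma$, and at least $q$ clusters $C\in P$ satisfy both*

$$\Gamma(C,V\setminus C)\ge\phi_k^*|C|\qquad\text{and}\qquad\max_{C'\in P,\ C'\ne C}\Gamma(C,C')\ge\frac{\phi_k^*|C|}{\sigma}.$$

*Proof.* Let $Q$ attain $\phi_k^*$. For each $R\in Q$, choose a cluster of $P$ having the largest intersection with $R$, and call it the *leader* of $R$. The vertices of $R$ outside its leader are *strays*. Let $s_R$ be their number, and let $s=\sum_Rs_R$.

If $C$ is not the leader of $R$, then $|C\cap R|\le|R\setminus C|$, so

$$\Gamma(C\cap R,R\setminus C)\ge\phi_k^*|C\cap R|. \tag{2}$$

Sum (2) over all such pairs $(C,R)$. The left side counts only edges cut by $P$, each at most twice. The right side is $\phi_k^*s$. Thus $s\le\sigma$.

There are at most $k$ leaders, so at least $q$ clusters of $P$ lead no cluster of $Q$. All their vertices are strays, which gives $q\le s\le\sigma$. Fix such a cluster $C$. Summing (2) over $R$ gives

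$$\sum_{R\in Q}\Gamma(C\cap R,R\setminus C)\ge\phi_k^*|C|, \tag{3}$$

which implies the first inequality.

A set $R$ meets at most $s_R+1$ clusters of $P$. If it meets $C$, it therefore meets at most $s_R$ others. The edges counted in (3) consequently end in at most $s\le\sigma$ clusters other than $C$. Averaging over these clusters gives the second inequality. $\square$

**Theorem 1.** *Given a weighted graph and integers $1\le k<n$ and $0\le r<n$, one can compute in polynomial time a partition $P$ with at most $k+r$ clusters and*

$$\phi(P)\ge\frac{\phi_k^*}{2\alpha\ell\mu},\qquad\text{where}\quad\mu=\min\Big(k,\ \sqrt{2n},\ \frac{2n}{r+1}\Big).$$

*Proof.* Suppose $\phi_k^*>0$. We claim that SplitMerge$(\lambda)$ returns at most $k+r$ clusters whenever $\lambda\le\phi_k^*/(\ell\mu)$. By Lemma 1, every visited partition has

$$\sigma\le\frac{2\lambda n\log n}{\phi_k^*}<\frac{2n}{\mu}.$$

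If $\mu=2n/(r+1)$, then $\sigma<r+1$, and the claim follows from the bound $q\le\sigma$ in Lemma 2.

Otherwise, consider any moment at which there are exactly $k+1$ clusters, and take $C$ from Lemma 2. If $\mu=k$, average its first inequality over the $k$ other clusters. If $\mu=\sqrt{2n}$, then $\sigma<\mu$ and we use its second inequality. In both cases some cluster $C'\ne C$ has

$$\Gamma(C,C')\ge\phi_k^*|C|/\mu\ge\lambda\ell|C|.$$

The next step is therefore a merge. The algorithm can neither exceed $k+1$ clusters nor stop with $k+1$, which proves the claim.

Let $w_{\min}$ be the least positive weight and $w_{\rm tot}$ the total weight. Then $w_{\min}/n\le\phi_k^*\le w_{\rm tot}$. Try $\lambda=w_{\rm tot},w_{\rm tot}/2,\dots$, through the first value below $w_{\min}/(n\ell\mu)$, and return the first output with at most $k+r$ clusters. The number of trials is polynomial in the input length. By the claim, the successful value is at least $\phi_k^*/(2\ell\mu)$, and Lemma 1 gives the result. If the graph has no edges or no trial succeeds, then $\phi_k^*=0$ and we return $\{V\}$. $\square$

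Taking $r=0$ gives the factor stated in the introduction. If the graph excludes a fixed minor, a few extra clusters give a much better factor, whatever the weights and degrees.

**Corollary 1.** *Suppose every simple minor of the graph has at most $d$ edges per vertex, where $d\ge1$. Then Theorem 1 also holds with $\mu=2d\,(1+k/(r+1))$. In particular, for planar graphs and $0<\delta\le1$, at most $(1+\delta)k$ clusters give the factor $O(\delta^{-1}\log^{3/2}n)$.*

*Proof.* Let $0<\lambda\le\phi_k^*/(\ell\mu)$, and suppose the output has $k+q$ clusters with $q\ge r+1$. These clusters have positive expansion, so they are connected. Contracting them gives a simple minor with at most $d(k+q)$ edges.

One of the clusters $C$ from Lemma 2 thus has at most $2d(k+q)/q\le\mu$ neighboring clusters. It has weight at least $\phi_k^*|C|/\mu\ge\lambda\ell|C|$ to one of them, so the algorithm could not have stopped. The search over $\lambda$ is as before. For planar graphs take $d=3$ and $r=\lfloor\delta k\rfloor$. $\square$

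## 3 Worst Case Hardness

We now show that the polynomial loss in Theorem 1 is necessary. The reduction is from 3-SAT and does not use the PCP theorem.

The graph contains $k$ large stars, which must lie in different clusters. A smaller star, centered at a vertex we call a client, has $k$ routes to the first large star. If the formula is satisfiable, one cluster can contain all these routes. Otherwise each of the other $k-1$ clusters must block one route, and the client is attached by a single edge to whichever cluster it joins.

Let $F$ be a 3-CNF formula with variables $x_1,\dots,x_m$ and at most $m$ clauses, where $m\ge4$. Any formula has this form after adding unused variables. Take integers $k\ge2$, $r\ge0$ and $p\ge m$, and set

$$q=r+1,\qquad c=kp,\qquad b=4mk,\qquad D=k+r+2qc.$$

A *bundle* between $u$ and $v$ consists of $b$ new vertices, each adjacent to exactly $u$ and $v$. A *leaf* of $u$ is a new vertex adjacent only to $u$. All edges have weight one.

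The graph $G(F,k,r,p)$ has *roots* $t_0,\dots,t_{k-1}$, each with $D$ leaves. It also has $q$ disjoint *blocks*. Each block contains a *client* $s$, which is adjacent to $t_0$, together with $c-1$ leaves of $s$. For each $j=1,\dots,k-1$, the block also contains a *$j$th gadget*, made of the following parts.

1. Junctions $a_0,\dots,a_m$, with edges $sa_0$ and $a_mt_0$.
2. For each $i=1,\dots,m$, two literal vertices $x_i$ and $\bar x_i$, each adjacent to $a_{i-1}$ and $a_i$.
3. A bundle between each literal vertex and $t_j$.
4. For each clause, a clause vertex with $2c$ leaves and a bundle to each of its literals.

The roots belong to no gadget or block. A gadget has at most $4m+1+2mc+5mb\le23mkp$ vertices, and $D\le3qkp$. The whole graph therefore has at most

$$24\,qmk^2p \tag{4}$$

vertices. The next two lemmas also hold, with the same proofs, if the roots are given more than $D$ leaves.

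**Lemma 3.** *If $F$ is satisfiable, then $G(F,k,r,p)$ has a partition $P$ into $k$ clusters with $\phi(P)\ge1/(p+3m)$.*

*Proof.* Fix a satisfying assignment. Let $S_0$ contain $t_0$, all clients, the leaves of these vertices, all junctions, and all false literals. For $j\ge1$, let $S_j$ contain $t_j$, its leaves, and the remaining vertices of every $j$th gadget.

Within each $S_j$, we route one unit of flow from every vertex to $t_j$, with load at most $p+3m$ on each edge. This suffices: if $T$ is the side of a cut of $S_j$ that omits $t_j$, then $|T|\le(p+3m)\,\Gamma(T,S_j\setminus T)$.

Every leaf sends its unit to its neighbor. A client then holds $kp$ units. It sends $p$ directly to $t_0$, and $p$ through each of its gadgets along the path of junctions and false literals. The $2m+1$ vertices on such a path add their own units. The load in $S_0$ is at most $p+2m+1$.

In $S_j$ for $j\ge1$, each bundle vertex sends its unit to the adjacent root or clause vertex. A clause vertex then holds at most $1+2c+3b$ units. It spreads them evenly over the bundle to one of its true literals. Each true literal spreads everything it holds evenly over its bundle to $t_j$. The load is at most

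$$1+\frac{1+m(1+2c+3b)}{b}\le\frac p2+3m+2\le p+3m.\qquad\square$$

**Lemma 4.** *Given a partition $P$ of $G(F,k,r,p)$ with at most $k+r$ clusters and $\phi(P)>1/c$, one can find a satisfying assignment of $F$ in time polynomial in the size of the graph.*

*Proof.* Every cluster is connected, so a leaf is either a singleton cluster or shares the cluster of its neighbor. Let $S_j$ be the cluster containing $t_j$. It contains at least $D-(k+r)=2qc$ leaves of $t_j$.

*The clusters $S_0,\dots,S_{k-1}$ are distinct.* For $j\ge1$, let $U_j$ consist of $t_j$, its leaves, and all $j$th gadgets. Exactly $2q$ edges leave $U_j$. If $S_j$ contained another root, both $S_j\cap U_j$ and $S_j\setminus U_j$ would have at least $2qc$ vertices. This would give $\phi(S_j)\le1/c$.

*Some block lies inside $S_0\cup\dots\cup S_{k-1}$.* There are at most $r$ other clusters. Each is connected and contains no root, so it meets at most one block. Since there are $r+1$ blocks, one is met by none of them. Fix this block. Each of its leaves shares the cluster of its neighbor.

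*In the $j$th gadget of this block, $S_j$ contains a literal of every clause.* Let $X$ be the vertex set of the gadget. Apart from edges to $t_j$, only two edges leave $X$. Suppose a clause vertex of $X$ belonged to $S_h$ with $h\ne j$. Then $S_h\cap X$ and $S_h\setminus X$ would each have at least $2c$ vertices and be joined by at most two edges, giving $\phi(S_h)\le1/c$. So every clause vertex of $X$ is in $S_j$. A path within $S_j$ from that vertex to $t_j$ must visit one of the literals of the clause.

*For some $j$, the literals of the $j$th gadget that lie in $S_j$ include no complementary pair.* Suppose instead that every gadget of the block has such a pair. Let the client $s$ lie in $S_h$. Let $e$ be the edge $st_0$ if $h=0$, and the edge from $s$ into the $h$th gadget otherwise.

Consider a simple path from $s$ to $t_h$ within $S_h$ that avoids $e$. It cannot start with $st_0$, because either this edge is $e$ or $t_0\notin S_h$. It must therefore enter the $j$th gadget for some $j\ne h$. It cannot pass through a bundle vertex there, since one of the two neighbors of that vertex is in $S_j$. So it must follow the junctions from $a_0$ to $a_m$, visiting a literal of every variable. This is impossible, because both literals of some variable are in $S_j$.

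Now delete $e$ from the subgraph induced by $S_h$, and let $T$ be the component containing $s$. It has at least $c$ vertices. The set $S_h\setminus T$ contains $t_h$ and at least $2qc$ of its leaves. At most one edge joins the two sets, so $\phi(S_h)\le1/c$, a contradiction.

We have found a gadget in which the literals sharing the cluster of its root are consistent and satisfy every clause. Checking all gadgets yields a satisfying assignment. $\square$

**Theorem 2.** *Fix $0<\epsilon<1$ and integer functions $k(n)\le n/2$ and $r(n)\ge0$ computable in time polynomial in $n$. Suppose that*

$$g(n)\triangleq\min\Big(k,\ \Big\lfloor n^{-\epsilon}\sqrt{n/(r+1)}\Big\rfloor\Big)$$

*is at least 2 for all large $n$. Unless P = NP, no polynomial time algorithm finds, in every unweighted graph on $n$ vertices, a partition $P$ with at most $k+r$ clusters and*

$$\phi(P)\ge\frac{\phi_k^*}{(1-\epsilon)\,g}.$$

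*The same holds for randomized algorithms unless NP $\subseteq$ BPP.*

*Proof.* Take a formula with $m$ sufficiently large, and in particular $m\ge\max(48,3/\epsilon)$. Put $n=m^{\lceil2/\epsilon\rceil}$, and evaluate $k$, $r$ and $g$ at $n$. By (4), the number of vertices of $G(F,g,r,m^2)$ is at most

$$24m^3(r+1)g^2\le24m^3n^{1-2\epsilon}\le24n/m\le n/2.$$

Add $k-g$ isolated vertices. Then add leaves to $t_0$ until there are exactly $n$ vertices.

If $F$ is satisfiable, Lemma 3 gives $\phi_k^*\ge1/((1+\epsilon)m^2)$. The supposed algorithm then returns a partition with $\phi(P)>1/(gm^2)$. The isolated vertices must be singleton clusters, so the rest of the graph has at most $g+r$ clusters. Lemma 4 produces a satisfying assignment. Since an assignment can be checked, this decides 3-SAT. $\square$

For $r=0$, Theorems 1 and 2 differ by only $O(\log^{3/2}n)$ throughout the range $2\le k\le n^{1/2-\epsilon}$. For larger $k\le n/2$ they give the same exponent $1/2$. The two lemmas also show that the value $\phi_k^*$ is equally hard to approximate.

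Extra clusters do not remove the difficulty. For fixed $0<\delta<1$, take $k=\lceil n^{\delta/2}\rceil$ and $r=\lfloor n^{1-\delta}\rfloor$. Theorem 2 then rules out the factor $n^{\delta/3}$. In general the lower bound depends on $r$ through $\sqrt{n/(r+1)}$ and the upper bound through $n/(r+1)$. We leave this gap open.

The exponential time hypothesis implies that formulas of the form above cannot be decided in time $2^{o(m)}$ [Impagliazzo et al., 2001]. This lets us replace $n^{\epsilon}$ by a power of $\log n$.

**Corollary 2.** *Under the exponential time hypothesis, no polynomial time algorithm, given an unweighted graph and $k$, always finds at most $k$ clusters with $\phi(P)\ge\phi_k^*\log^4n/\sqrt n$ for large $n$.*

*Proof.* Use $G(F,k,0,m^2)$ with $k=2^{\lfloor\sqrt m\rfloor}$. Then $k^2\le n\le24m^3k^2$, so $n=2^{O(\sqrt m)}$ and $\sqrt m\le\log n$. The ratio between the thresholds in Lemmas 3 and 4 is at least $k/2\ge\sqrt n/(10\log^3n)$. The algorithm would therefore decide $F$ in time $2^{O(\sqrt m)}$. $\square$

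Much of the clustering literature uses conductance, in which the set sizes in $\phi(S)$ are replaced by sums of degrees. Degrees may be measured in the subgraph induced by $S$ or in the whole graph. We assign conductance zero to disconnected clusters and infinity to singletons.

**Corollary 3.** *Fix $\epsilon>0$. Given an unweighted graph and $k$, maximizing the least inner conductance over partitions with at most $k$ clusters is NP-hard to approximate within $n^{1/2-\epsilon}$ for induced degrees, and within $n^{1/3-\epsilon}$ for degrees in the whole graph.*

*Proof.* Take $r=0$ and $k=m^a$ for a large constant $a$. Under either definition, conductance is at most $\phi(S)$. Lemma 4 therefore applies to any partition whose clusters have conductance above $1/(kp)$. We show that the clusters of Lemma 3 have conductance $\Omega(1/p)$, which gives a gap of $\Omega(k)$.

For induced degrees, take $p=m^2$. Delete vertices in this order: leaves, bundle vertices, clause vertices, literals, junctions, clients, roots. Each has degree at most two when deleted, so every set $T$ spans at most $2|T|$ edges. Its degree sum within a cluster $S\supseteq T$ is thus at most $4|T|+\Gamma(T,S\setminus T)$. Applying this to the side of a cut with fewer vertices shows that the conductance is at least $1/(4(p+3m)+1)$. By (4), $k=\Omega(n^{a/(2a+3)})$.

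For degrees in the whole graph, take $p=m^3k$. Repeat the routing of Lemma 3 with each vertex supplying its degree. A client collects at most $2c+k$ units, and a clause vertex at most $4c+9b$. A literal has degree at most $2+(m+1)b$, so each path of junctions and false literals supplies $O(m^3k)$ units. Every edge load is $O(p)$, as required. By (4), $k=\Omega(n^{a/(3a+4)})$. $\square$

## 4 Tree Clustering Algorithm

We return to the prediction problem that motivated $\phi$. If $Y$ is the set of vertices labeled 1, majority vote on $P$ makes

$$\mathrm{err}(P,Y)\triangleq\sum_{S\in P}\min(|S\cap Y|,|S\setminus Y|)$$

errors. The largest constant that can replace $\phi(P)$ in (1) is

$$\theta(P)\triangleq\min_{Y:\ \mathrm{err}(P,Y)>0}\frac{\Gamma(Y,V\setminus Y)}{\mathrm{err}(P,Y)}.$$

Let $\theta_k^*$ be its maximum over partitions with at most $k$ clusters. By (1), $\theta_k^*\ge\phi_k^*$. Unlike $\phi$, the quantity $\theta$ lets a cluster benefit from paths through other clusters. This removes the obstruction used in Section 3.

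A *tree cut sparsifier of quality $\beta$* is a tree with leaf set $V$ and edge capacities $u_e$ such that, for all $Y\subseteq V$,

$$\Gamma(Y,V\setminus Y)\le\tau(Y)\le\beta\,\Gamma(Y,V\setminus Y).$$

Here $\tau(Y)$ is the least capacity of a set of tree edges separating $Y$ from $V\setminus Y$. When the positive weights lie in $[1,\mathrm{poly}(n)]$, Räcke and Shah [2014] construct such a tree in polynomial time with $\beta=O(\log^{3/2}n\log\log n)$. We adapt the method of placing sinks on this tree used by Andreev et al. [2009] and John et al. [2026]. Here sinks may be internal nodes, and flows must be integral so that they define a partition.

**Theorem 3.** *Given a tree cut sparsifier of quality $\beta$ and $1\le k<n$, one can compute in polynomial time a partition $P$ with at most $k$ clusters and $\theta(P)\ge\theta_k^*/\beta$. If $\phi_k^*>0$ and each cluster is given the label of one uniformly random member, then for every $y$,*

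$$\mathbb E\,\|y-\hat y\|^2\le\frac{\beta}{\theta_k^*}\sum_{i,j}W_{i,j}|y_i-y_j|\le\frac{\beta}{\phi_k^*}\sum_{i,j}W_{i,j}|y_i-y_j|.$$

*Proof.* Call $\lambda>0$ *feasible* if the vertices can be assigned to at most $k$ tree nodes, called sinks, so that each tree edge $e$ lies on at most $u_e/\lambda$ of the paths from vertices to their sinks.

First, $\theta_k^*$ is feasible if it is positive. Let $Q$ attain it. Assign the members of each $R\in Q$ to a median of $R$, that is, a tree node whose removal leaves at most $|R|/2$ members of $R$ in each component. Let $Y_e$ be the set of leaves on one side of an edge $e$. The members of $R$ that use $e$ are those on the side away from the median, and they form at most half of $R$. The load on $e$ is therefore

$$\mathrm{err}(Q,Y_e)\le\Gamma(Y_e,V\setminus Y_e)/\theta_k^*\le\tau(Y_e)/\theta_k^*\le u_e/\theta_k^*.$$

Conversely, let $\lambda$ be feasible, and form $P$ by grouping vertices with the same sink. Given $Y$, remove tree edges of total capacity $\tau(Y)$ that separate $Y$ from $V\setminus Y$. Within a cluster, the vertices whose paths avoid these edges lie in the component of the sink, so they have the same label. Hence $\mathrm{err}(P,Y)$ is at most the number of paths that use a removed edge. This is at most $\tau(Y)/\lambda$, which gives $\theta(P)\ge\lambda/\beta$.

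It remains to find the largest feasible $\lambda$. It has the form $u_e/i$ with $1\le i\le n$, so we test these values. If none is feasible, then $\theta_k^*=0$ and any partition will do.

For a given $\lambda$, put $\kappa_e=\min(n,\lfloor u_e/\lambda\rfloor)$. We seek at most $k$ sinks and an integral flow within these capacities. Each other node must have net outflow at least its supply, which is one for a leaf and zero otherwise. A feasible assignment gives such a flow, and decomposing such a flow into paths gives a feasible assignment.

Root the tree, and give the root a parent edge of capacity zero. For each node $v$ and each $j\le k$, compute the least possible net flow up its parent edge $e$ when its subtree has at most $j$ sinks. Suppose the children, for some division of the sinks among them, have feasible values with sum $z$. If $v$ is a sink, its value is $-\kappa_e$. Otherwise its value is $\max(-\kappa_e,\ z+\mathrm{supply}(v))$, and is infeasible if this exceeds $\kappa_e$. Smaller values of $z$ are never worse, so the best division can be found by combining the children one at a time. This takes polynomial time.

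Finally, a cluster with $n_0$ zeros and $n_1$ ones has expected error $2n_0n_1/(n_0+n_1)\le2\min(n_0,n_1)$ when one random label is copied. The total is at most $2\,\mathrm{err}(P,Y)$. The stated bound follows from $\sum_{i,j}W_{i,j}|y_i-y_j|=2\Gamma(Y,V\setminus Y)$. $\square$

For polynomially bounded weights, one batch of $k$ labels thus comes within a polylogarithmic factor of the best bound that (1) gives for any $k$ clusters. By Theorem 2, an efficient method cannot in general certify this through the internal expansion of its own clusters, unless NP $\subseteq$ BPP.

## 5 Related Work

Guillory and Bilmes [2009] proposed two cut objectives for label selection. Later work has concentrated on the other one, $\Psi$, which scores a labeled set rather than a partition. Cesa-Bianchi et al. [2010] treated trees, and Guillory and Bilmes [2011] and Cohen-Addad et al. [2025] gave hardness results and algorithms with enlarged budgets. John et al. [2026] obtained an $\tilde O(\log^{3/2}n)$-approximation with the exact budget. Theorem 2 shows that the two objectives have very different approximability. The tree reduction and dynamic program in Section 4 follow John et al. [2026] and Andreev et al. [2009]. Our addition there is the correspondence between majority vote error and routing to medians.

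Kannan et al. [2004] introduced a clustering criterion that combines inner conductance with the total weight between clusters. This problem, now usually called expander decomposition, admits polylogarithmic guarantees; see Bansal et al. [2026] for recent bounds. It places no limit on the number of clusters. The entropy potential in Lemma 1 is a form of the standard charging argument for recursive splitting, arranged so that it survives merges.

The closest work on a limited number of clusters is that of Oveis Gharan and Trevisan [2014]. Let $\rho(k+1)$ be the least possible maximum conductance of $k+1$ disjoint sets. They prove that there is a partition into at most $k$ clusters with inner conductance $\Omega(\rho(k+1)/k^2)$. They also give a local search algorithm with spectral guarantees, which Sun et al. [2026] match in nearly linear time. These results control outer conductance as well, which ours do not.

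The step of attaching a set to the best of $k$ clusters appears in Oveis Gharan and Trevisan [2014], and it underlies the factor $k$ in Theorem 1. The factor $\sqrt n$ cannot be obtained by comparison with the expansion analogue of $\rho(k+1)$. On a star with $k=n-1$, that quantity is $n-1$ while $\phi_k^*=1$. This is why Lemma 2 works directly with an optimal partition.

Estimating $\phi$ for a single cluster is the uniform sparsest cut problem, for which a recent preprint claims NP-hardness of every constant factor [OpenAI, 2026]. Hardness from that source cannot exceed the $O(\sqrt{\log n})$ factor of Arora et al. [2009]. We know of no earlier polynomial hardness for partitioning into $k$ expanders.

Our reduction draws on several familiar devices. A path that selects one literal per variable is used in reductions for disjoint paths and connected partitions [Even et al., 1976, van 't Hof et al., 2009]. Keeping large demands off narrow routes is used in hardness proofs for unsplittable and confluent flows [Guruswami et al., 2003, Shepherd and Vetta, 2017]. A set attached equally to $k$ others appears in a tightness example of Oveis Gharan and Trevisan [2014]. Section 3 makes it NP-hard to tell whether those $k$ attachments can be placed in one cluster.
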